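# The Price of Polynomial Time in Stochastic Safe Action Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic planning action with $r$ outcomes is described by one *operator*: a precondition and a distribution over sets of unconditional effects. We ask how many such operators per action a polynomial-time learner needs if its model is to be $\epsilon$-safe and $\epsilon$-complete for $L$ steps. Unless NP = RP, one operator is not enough, even for $r=3$, $L=1$ and a small constant $\epsilon$. Under the same assumption, this contradicts the polynomial-time guarantee stated by Deng and Juba (2026). We restore polynomial time for every fixed $r$ by using $2^{O(r^2)}\log(L/\epsilon)$ operators per action. We then show that, unless NP = RP, $\Omega(2^{cr}\log(L/\epsilon))$ operators are necessary for all fixed $r\ge4$, $L$ and $\epsilon\le c/r$, where $c>0$ is an absolute constant. This bound uses the recent proof of the 2-to-1 Games Conjecture with perfect completeness. If the Rich 2-to-1 Games Conjecture also holds, the exponent rises to $cr^2$, matching the algorithm up to the constant in the exponent.

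**Keywords:** offline learning; stochastic planning; hardness of approximation

## 1. Introduction

A planner needs a model of its actions, and we would like to learn that model from demonstrations. The model should be *safe*, permitting an action only where it predicts the result accurately. It should also be *complete* enough to solve the problems that the demonstrator solves. The main obstacle is that an effect is invisible whenever its literal is already true. Each state therefore reveals only a marginal of the action's effect distribution.

Deng and Juba (2026) study actions with a constant number $r$ of outcomes, each of which may change many fluents. They recover the observed marginals from moments of degree $O(\log r)$, and then use semidefinite programming to assemble them into one distribution. They state that this takes polynomial time, and ask whether the semidefinite program can be avoided.

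Assembly turns out to be the hard part. Consider a panel of lamps wired to three circuits, and an action that lights all the lamps on a random circuit. Suppose each demonstration begins with just two dark lamps, on different circuits. Then the first lamp lights, or the second, or neither, with equal probability. These transitions are trivial to predict. But writing down three outcomes that explain them all amounts to 3-coloring the graph of observed pairs.

A learner can escape by listing several operators for one action, each with its own precondition. The result is still an ordinary planning model without conditional effects. However, each extra operator enlarges the planner's input, so we want to know how many are needed.

**Contributions.** *First,* unless NP = RP, no polynomial-time learner can always use one operator per action, even for $r=3$ (Theorem 8). This holds however many outcomes the operator lists, and it relies only on the PCP theorem. *Second,* for fixed $r$ we give a polynomial-time learner that uses $\lceil4^{r^2}\ln(32L/\epsilon)\rceil$ operators per action, regardless of the number of fluents (Theorem 5). It assembles outcomes by linear algebra over $\mathbb F_2$ and solves no semidefinite program. *Third,* for fixed $r\ge4$ and $\epsilon\le c/r$, the factor $\log(L/\epsilon)$ is necessary and its coefficient must be exponential in $r$, unless NP = RP (Theorem 11a). *Finally,* if the Rich 2-to-1 Games Conjecture also holds, the coefficient must be exponential in $r^2$ (Theorem 11b). This is far more than the $r!$ ways to match the outcomes seen in two states.

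These costs are purely computational: with unlimited time, one operator suffices. The lower bounds allow arbitrary preconditions, but do not cover models with conditional effects.

**Related work.** Juba and Stern (2022) safely learn actions whose effects on different fluents are independent, so no assembly is needed. Pasula et al. (2007) learn correlated outcomes heuristically. The closest work is Deng and Juba (2026). Our Theorem 8 bears on their Algorithm 1 and Lemma 2, which commit to fragments one at a time and assert that a consistent fragment always remains. On our instances, that would 3-color a graph without backtracking. Their use of low-degree moments and of clauses that exclude unobserved tuples is unaffected, and we adopt both ideas.

Coloring has been used to prove representation-dependent hardness of learning since Pitt and Valiant (1988). Hiding a coloring by symmetry comes from zero-knowledge proofs (Goldreich et al., 1991). Kurkin et al. (2026) use the encoding in our Lemma 7 to show that reconstructing a *single* distribution from moments is hard. Our question concerns *lists* of distributions, and resembles the covering of constraint systems by several assignments (Guruswami et al., 2002). Sampling from an affine relaxation is an idea of Trevisan (2000). Lemma 9 is a quantitative form of a reduction of Dinur et al. (2009). We apply it to the 2-to-1 theorem in the preprint of OpenAI (2026), which followed the 4-to-1 theorem of Fei et al. (2026).

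## 2. Preliminaries

### 2.1. Safe learning with several operators

There are $n$ Boolean fluents and a set $A$ of actions. An *outcome* is a vector $x\in\{0,1\}^{2n}$ marking the literals that it makes true. It never marks both $\ell$ and $\neg\ell$. We write $x_S$ for a restriction and $P_S$ for a marginal. Let $S(s)$ be the set of literals that are false in state $s$. The successor of $s$ under $x$ determines, and is determined by, $x_{S(s)}$.

In the true domain, each action has a conjunctive precondition and a distribution on at most $r$ outcomes. A demonstration is generated by drawing a start state, a goal and a policy from an unknown distribution, and running the policy for at most $L$ steps. The learner knows $r$ and receives independent demonstrations.

An *operator* consists of a precondition and an explicitly listed distribution on outcomes. A *$K$-operator model* has at most $K$ operators for each action. At each step, a policy for the model either halts or selects an applicable operator. In the true domain, selecting an operator executes its action. For $0<\epsilon\le1/4$, we require:

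1. *Safety.* An operator is applicable only where its action is legal. For every start state and every policy of at most $L$ steps, the trajectory distributions in the model and in the true domain are within total variation distance (TV) $\epsilon$.
2. *Completeness.* Averaged over problems, the best success probability of an $L$-step policy in the model is at least the demonstrator's success probability minus $\epsilon$.

### 2.2. Low-degree moments

Let $d=\lfloor\log_2r\rfloor+1$. The *moment* of a set $T$ is $\mathbb E\prod_{\ell\in T}x_\ell$, and its degree is $|T|$. We need a stable form of a known identifiability fact (Chen and Moitra, 2019; Deng and Juba, 2026).

**Lemma 1** *There is a constant $C_r\ge1$ with the following property. If two distributions on a Boolean cube each have at most $r$ atoms, and their moments of degree at most $d$ differ by at most $\xi$, then their TV is at most $C_r\xi$.*

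**Proof** The union $X$ of the supports has at most $2r<2^{d+1}$ points. Keep at most $2r$ coordinates that distinguish these points. Only finitely many configurations remain, so it suffices to show that the linear map from functions on $X$ to their moments is injective.

We claim that a nonzero function $h$ whose moments of degree at most $j$ vanish has at least $2^{j+1}$ support points. This is trivial for $j=-1$. For $j\ge0$, the function sums to zero, so it has two support points that differ in some coordinate $\ell$. Apply induction to $x_\ell h$ and $(1-x_\ell)h$. ■

### 2.3. Marginal systems

A *system* on a set $V$ of fluents is an explicit probability distribution over *tests*. A test $e$ consists of a tuple $T_e$ of fluents and a distribution $p_e$ on Boolean patterns for that tuple. The system is *$r$-realizable* if some distribution $P$ on $\{0,1\}^V$ with at most $r$ atoms has $P_{T_e}=p_e$ for every $e$.

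A distribution $Q$, with any number of atoms, *$\epsilon$-fits* $e$ if $\mathrm{TV}(Q_{T_e},p_e)\le\epsilon$. For a list $\mathcal Q$ of distributions, define
$$g_{\mathcal Q}(e)=\max\{Q_{T_e}(\operatorname{supp}p_e):Q\in\mathcal Q\text{ and }Q\ \epsilon\text{-fits }e\},\qquad \operatorname{val}(\mathcal Q)=\mathbb E_e\,g_{\mathcal Q}(e),$$
where an empty maximum is zero.

We say that $(r,\theta)$ is *hard at accuracy $\epsilon$* if it is NP-hard to distinguish $r$-realizable systems from systems in which no distribution $\epsilon$-fits tests of total weight more than $\theta$.

## 3. Overview of Our Approach

### 3.1. Learning operators

The outcomes visible in one state span an affine space of dimension less than $r$ over $\mathbb F_2$. We replace each local support by its affine span, which turns assembly into a linear system. A random solution may be wrong in most states. Still, in any one state it matches a given true outcome with probability $2^{-O(r)}$. Hence $r$ random solutions give an accurate operator for that state with probability $2^{-O(r^2)}$. Preconditions confine each operator to states where it is accurate, and repetition covers almost all demonstrations.

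### 3.2. Lower bounds

We can simulate demonstrations from a realizable system without knowing its outcomes, so a learner yields a short list of high value. We then combine two systems. In the first, a typical test eliminates all but a $\theta$ fraction of the list. In the second, any $K'$ remaining distributions fail with probability $2^{-O(K')}$. A model that works for $L$ steps can afford only $O(\epsilon/L)$ failure per step. Thus $K\theta=\Omega(\log(L/\epsilon))$.

## 4. Effects Algorithm

Set
$$\gamma=\frac{\epsilon}{6LC_r},\qquad \lambda=\frac{\gamma}{4r},\qquad \xi=\frac{\lambda}{2C_r},\qquad K=\left\lceil4^{r^2}\ln\frac{32L}{\epsilon}\right\rceil.$$
The algorithm uses two independent samples of demonstrations.

### 4.1. Local estimates and preconditions

Let $N=|A|(2n)^d$ and $m_0=\lceil\xi^{-2}\ln(8N/\delta)\rceil$. A set $T$ of between $1$ and $d$ literals is *known* for action $a$ if the first sample has at least $m_0$ transitions that take $a$ in a state with $T\subseteq S(s)$. We estimate its moment from the first $m_0$ of them. A larger set is known if all its nonempty subsets of size at most $d$ are known. A state $s$ is known if $S(s)$ is.

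**Lemma 2** *Given $O(Nm_0/\epsilon)$ demonstrations, the following hold with probability $1-\delta/2$. Every estimate has error at most $\xi$. A fresh demonstration takes some action in a state not known for that action with probability at most $\epsilon/4$.*

**Proof** A transition is selected before its outcome is drawn, so the outcomes selected for a pair $(a,T)$ form an initial segment of an i.i.d. sequence. Hoeffding's inequality and a union bound over at most $N$ pairs give the first claim. By a Chernoff bound, every pair that occurs in a demonstration with probability at least $\epsilon/(4N)$ becomes known. The remaining pairs have total probability at most $\epsilon/4$. ■

We condition on these events. Fix an action, with true distribution $P$.

Given a distribution $Q$ on at most $r$ outcomes, we make it an operator as follows. Its precondition has the clause $\bigvee_{\ell\in T}\ell$ for every $T$ with $1\le|T|\le d$ that is unknown, or whose moment under $Q$ differs from the estimate by more than $2\gamma$.

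**Lemma 3** *If this operator is applicable in $s$, then the action is legal in $s$ and $\mathrm{TV}(Q_{S(s)},P_{S(s)})\le\epsilon/(2L)$. Conversely, the operator is applicable in every known state where this distance is at most $\gamma$.*

**Proof** Suppose the operator is applicable. Every literal false in $s$ was also false in some demonstrated use of the action, so it is not in the true precondition. The moments of degree at most $d$ of $Q$ and $P$ on $S(s)$ differ by at most $2\gamma+\xi\le3\gamma$, and Lemma 1 gives the bound. For the converse, each moment of $Q$ on $S(s)$ is within $\gamma+\xi\le2\gamma$ of its estimate. ■

### 4.2. Sampling global outcomes

For each known set $W$ of at most $r$ literals, find a distribution $\tilde P_W$ with at most $r$ atoms whose moments are within $\xi$ of the estimates. One exists, namely $P_W$. We find one by enumerating supports and solving a linear program of constant size for each. Lemma 1 gives $\mathrm{TV}(\tilde P_W,P_W)\le\lambda$.

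Let $H_W=\{u:\tilde P_W(u)>\lambda\}$, and call a true outcome *heavy* if its probability exceeds $2\lambda$. Then $H_W\subseteq\operatorname{supp}P_W$, and $H_W$ contains the restriction of every heavy outcome. The other outcomes have total probability at most $\gamma/2$. Define the affine space
$$\mathcal X=\{x\in\mathbb F_2^{2n}:x_W\in\operatorname{aff}(H_W)\text{ for every known }W\text{ with }|W|\le r\}.$$
It contains every heavy outcome.

A vector in $\mathcal X$ may mark two complementary literals. To prevent this, fix a known state $s_0$, write $S_0=S(s_0)$, and sample in two stages. First draw $y$ uniformly from $\mathcal X$. Then draw $x$ uniformly from the affine space
$$\{x\in\mathcal X:\ x_{S_0}=y_{S_0},\ \text{ and }x_{\neg\ell}=0\text{ for all }\ell\in S_0\text{ with }y_\ell=1\},\tag{1}$$
taking $x=0$ if this space is empty.

**Lemma 4** *The sampled vector $x$ is always an outcome. For every heavy outcome $x^*$ and every known state $s$, we have $\Pr[x_{S(s)}=x^*_{S(s)}]\ge4^{1-r}$.*

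**Proof** The set $S_0$ contains one literal of each fluent, so (1) excludes complementary pairs.

Let $S$ be any known set. The affine span of $\operatorname{supp}P_S$ has dimension at most $r-1$. Hence there is a set $J\subseteq S$ of at most $r-1$ coordinates such that, on this span, every $x_\ell$ with $\ell\in S$ is an affine function of $x_J$. Each such equation holds on $H_{J\cup\{\ell\}}$, and therefore on $\mathcal X$. So $\mathcal X$ has at most $2^{r-1}$ distinct restrictions to $S$.

A restriction of a uniform point of an affine space is uniform on its image. Thus $y_{S_0}=x^*_{S_0}$ with probability at least $2^{1-r}$. In that event (1) contains $x^*$, and the second stage matches $x^*$ on $S(s)$ with probability at least $2^{1-r}$. ■

> **Algorithm 1: Learning the operators of an action $a$**
>
> 1. Compute the estimates and $\mathcal X$ from the first sample.
> 2. Let $\Sigma$ be the multiset of known states in which the second sample takes $a$. If it is empty, return no operators. Otherwise choose $s_0\in\Sigma$.
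> 3. Sample outcomes $x^{i,j}$ independently as above, for $i\in[K]$ and $j\in[r]$.
> 4. Try every probability vector $w\in\mathbb R^r$ whose entries are multiples of $1/\lceil2r/\gamma\rceil$. For each $i$, form the operator that gives $x^{i,j}$ probability $w_j$. Return these $K$ operators if at most an $\epsilon/(16L)$ fraction of $\Sigma$ has none of them applicable.
> 5. Repeat steps 3–4, up to $\lceil\log_2(4|A|/\delta)\rceil$ rounds in all.

### 4.3. Safety and completeness

**Theorem 5 (Efficient learning)** *Fix $r$. Algorithm 1 runs in time polynomial in $n$, $|A|$, $L$, $1/\epsilon$ and $\log(1/\delta)$. With probability $1-\delta$, it returns a safe and complete model with at most $\lceil4^{r^2}\ln(32L/\epsilon)\rceil$ operators per action. Each operator has at most $r$ outcomes and a $d$-CNF precondition.*

**Proof** Order the heavy outcomes, round their probabilities down to the grid, and give all remaining probability to the first. This defines a grid vector $w$ and a distribution within TV $\gamma$ of $P$.

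Fix $s\in\Sigma$ and $i\in[K]$. By Lemma 4, with probability at least $4^{-r^2}$ the sampled outcomes $x^{i,1},x^{i,2},\dots$ match the heavy outcomes, in order, on $S(s)$. By Lemma 3, operator $i$ with weights $w$ is then applicable in $s$. The expected uncovered fraction of $\Sigma$ is therefore at most $\exp(-K4^{-r^2})\le\epsilon/(32L)$. By Markov's inequality, each round succeeds with probability at least $1/2$. So all actions succeed with probability $1-\delta/4$.

In that case, at most an $\epsilon/16$ fraction of the demonstrations in the second sample contain a known but uncovered step. Given the first sample, a model is specified by $b=O(|A|Kr(n+\log(r/\gamma)))$ bits. Take the second sample to have size $O((b+\log(1/\delta))/\epsilon)$. By a Chernoff bound and a union bound over models, with probability $1-\delta/4$ a fresh demonstration contains such a step with probability at most $\epsilon/4$. With Lemma 2, every step of a fresh demonstration is covered with probability at least $1-\epsilon/2$.

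Lemma 3 and a stepwise coupling give safety, with error $\epsilon/2$. For completeness, follow the demonstrator and halt at the first uncovered step. This loses at most $\epsilon/2$ in the true domain, and at most another $\epsilon/2$ in the model.

Finally, there are $n^{O(r)}$ sets $W$ and $O(r/\gamma)^r$ grid vectors, and sampling is Gaussian elimination. ■

Given unlimited time, we could search all $r$-tuples of outcomes instead. The heavy outcomes give one operator that covers every known state, so $K=1$ would suffice.

Deng and Juba also define completeness problem by problem. That form implies ours with $2\epsilon$ in place of $\epsilon$. By Markov's inequality, Algorithm 1 achieves it when run with $\epsilon^2$, which at most doubles $K$.

## 5. Lower Bounds

In this section $r$, $L$, $K$ and a rational $\epsilon$ are fixed. An *efficient $K$-operator learner* runs in time polynomial in $n$ and $|A|$, and returns a safe and complete $K$-operator model with probability at least $2/3$.

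### 5.1. From learning to assembly

**Lemma 6** *An efficient $K$-operator learner yields a randomized polynomial-time algorithm with the following guarantee. Given an $r$-realizable system, with probability at least $2/3$ it finds a list of at most $K$ distributions of value at least $1-4\epsilon/L$.*

**Proof** Let $P$ realize the system. The domain has $L$ copies of $V$, together with fluents $c_1,\dots,c_L$. Action $a_i$ has precondition $c_{i-1}\wedge\neg c_i$, where $c_0$ means true. It makes $c_i$ true, draws $x\sim P$, and makes true the fluents of copy $i$ that $x$ marks.

To generate a problem, draw independent tests $e_1,\dots,e_L$. The fluents that start false are all the $c_i$ and, in each copy $i$, those of $T_{e_i}$. The goal is $c_L$. The demonstrator executes $a_1,\dots,a_L$ and always succeeds. We can simulate its trajectories from the distributions $p_e$, without knowing $P$.

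Run the learner. Let $\mathcal Q_i$ list the distributions of the operators for $a_i$, restricted to the positive literals of copy $i$. Return the list of largest value.

Suppose the model is safe and complete. Fix a problem and a policy, and call a trajectory *real* if it is possible in the true domain. A real trajectory that reaches the goal executes $a_1,\dots,a_L$ in order, and leaves copy $i$ untouched before step $i$. After such a prefix, safety for one step implies that every applicable operator for $a_i$ $\epsilon$-fits $e_i$. So the next transition in the model is real with probability at most $g_{\mathcal Q_i}(e_i)$.

The model thus gives probability at most $\prod_i g_{\mathcal Q_i}(e_i)$ to real successful trajectories. By safety, it gives probability at most $\epsilon$ to trajectories that are not real. Averaging over problems and using completeness, we get
$$\prod_{i=1}^L\operatorname{val}(\mathcal Q_i)\ge1-2\epsilon\ge e^{-4\epsilon}.$$
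Some factor is at least $e^{-4\epsilon/L}\ge1-4\epsilon/L$. ■

The value of a list is computable in polynomial time. Suppose it is NP-hard to distinguish realizable systems from those in which every list of at most $K$ distributions has value below $1-4\epsilon/L$. Then running this algorithm under its time bound and checking the value shows that NP = RP.

### 5.2. One operator does not suffice

We use a consequence of the PCP theorem (Petrank, 1994). For some $\kappa\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\kappa$ fraction of the edges monochromatic. Put $\epsilon_0=\kappa/10$.

**Lemma 7** *The pair $(3,1-\epsilon_0)$ is hard at accuracy $\epsilon_0$.*

**Proof** Take a fluent $(v,i)$ for each vertex $v$ and each $i\in\mathbb Z_3$. To draw a test, pick a uniform edge $uv$ and then one of the following five tests uniformly.

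- For each endpoint, test its three fluents, with the uniform distribution on $\{100,010,001\}$.
- For each $i$, test $((u,i),(v,i))$, with the uniform distribution on $\{10,01,00\}$.

Given a proper coloring $\chi$, let outcome $j\in\mathbb Z_3$ mark all the fluents $(v,\chi(v)+j)$. The uniform distribution on these three outcomes realizes the system.

Conversely, suppose $Q$ $\epsilon_0$-fits tests of weight $\theta$. Then some $x$ lies outside the supports of tests of total weight at most $1-\theta+\epsilon_0$. Give each vertex the color that $x$ marks for it, choosing arbitrarily unless exactly one is marked. An edge is properly colored whenever $x$ lies in the supports of all five of its tests. In the NO case we therefore have $\kappa\le5(1-\theta+\epsilon_0)$, so $\theta\le1-\epsilon_0$. ■

**Theorem 8 (One operator)** *Unless NP = RP, there is no efficient 1-operator learner for $r=3$, $L=1$ and $\epsilon<\epsilon_0/4$.*

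**Proof** In the NO case of Lemma 7, a single distribution has value at most $1-\epsilon_0<1-4\epsilon$. Apply Lemma 6. ■

### 5.3. Many operators are necessary

We define the *mixture* of $t$ systems on disjoint sets of fluents. It has $t$ additional flag fluents $b_1,\dots,b_t$. A test is a tuple $(e_1,\dots,e_t)$ of independent tests, and it inspects all their fluents and all the flags. Its distribution picks $i$ uniformly, sets $b_i=1$, draws a pattern from $p_{e_i}$, and sets everything else to zero. Mixtures have two properties.

- If system $i$ is $r_i$-realizable for each $i$, then the mixture is $\sum_i r_i$-realizable.
- If $Q$ $\epsilon$-fits $(e_1,\dots,e_t)$ and $\epsilon<1/t$, then $Q(\cdot\mid b_i=1)$ $2t\epsilon$-fits $e_i$. This is because conditioning on an event of probability $1/t$ increases TV by a factor of at most $2t$.

Now mix $t$ copies of the system from Lemma 7. By the second property, in the NO case the tests that one distribution $\epsilon_0/(2t)$-fits lie in a product of $t$ sets, each of weight at most $1-\epsilon_0$. Hence
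$$\big(3t,\,(1-\epsilon_0)^t\big)\text{ is hard at accuracy }\epsilon_0/(2t).\tag{2}$$

The remaining two ingredients are proved in Appendices B and C. A *weighted graph* is a symmetric distribution on pairs $(u,v)$, and $\mu$ denotes its vertex marginal.

**Lemma 9** *There is an absolute constant $\beta\ge1$ such that, for every $\eta>0$, it is NP-hard to distinguish 4-colorable weighted graphs from those in which every vertex set $I$ satisfies $\Pr[u,v\in I]\ge\mu(I)^\beta-\eta$.*

**Lemma 10** *Assume the Rich 2-to-1 Games Conjecture. There is an absolute constant $c'>0$ such that, for all sufficiently large $k$, the pair $(4k,2^{-c'k^2})$ is hard at accuracy $1/(8k)$.*

**Theorem 11 (Many operators)** *There is an absolute constant $c>0$ with the following property. Fix $r\ge4$, $L\ge1$ and $\epsilon\le c/r$, and suppose that an efficient $K$-operator learner exists. Unless NP = RP:*

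*(a) $K\ge c\,2^{cr}\log(L/\epsilon)$;*

*(b) if the Rich 2-to-1 Games Conjecture holds, then $K\ge c\,2^{cr^2}\log(L/\epsilon)$.*

**Proof** Suppose $(r-4,\theta)$ is hard at accuracy $4\epsilon$. From one instance of SAT, construct a system witnessing this hardness, and also a graph from Lemma 9 with $\eta=\epsilon/L$.

The graph defines a second system. Its fluents are the vertices and its tests are the edges. Each test gives the patterns $10$, $01$, $00$ the probabilities $1/4$, $1/4$, $1/2$. A uniformly random class of a proper 4-coloring realizes it. So the mixture of the two systems is $r$-realizable in the YES case.

In the NO case, let $\mathcal Q$ be any list of at most $K$ distributions for the mixture. For a test $e$ of the first system, call $Q\in\mathcal Q$ a *candidate* if $Q(\cdot\mid b_1=1)$ is defined and $4\epsilon$-fits $e$. Only candidates can $\epsilon$-fit a test $(e,uv)$. The expected number of candidates is at most $K\theta$. Hence, with probability at least $1/2$ over $e$, their number $K'$ is at most $2K\theta$. Fix such an $e$.

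Define the *type* of a vertex $u$ to be the set of candidates with $Q(x_u=1)\ge1/16$. Some type $J$ is shared by a vertex set $U$ with $\mu(U)\ge2^{-K'}$. Draw $x^Q\sim Q$ independently for each $Q\in J$, and put
$$I=\{u\in U:x^Q_u=1\text{ for all }Q\in J\}.$$
Then $\mathbb E\,\mu(I)\ge2^{-K'}16^{-K'}=2^{-5K'}$.

We claim that every edge $uv$ satisfies
$$\Pr_I[u,v\in I]\le1-g_{\mathcal Q}(e,uv).\tag{3}$$
This is immediate if $u\notin U$ or if no member of $\mathcal Q$ fits the test. Otherwise, let $Q$ attain the maximum that defines $g_{\mathcal Q}(e,uv)$. It is a candidate, and $Q(x_u=1)\ge1/8-\epsilon\ge1/16$, so $Q\in J$. The event $u,v\in I$ then forces $x^Q_u=x^Q_v=1$, which lies outside the support of the test. This proves (3).

Averaging (3) over edges, and applying Lemma 9 and Jensen's inequality, gives
$$\mathbb E_{uv}\big[1-g_{\mathcal Q}(e,uv)\big]\ge\mathbb E\big[\mu(I)^\beta\big]-\eta\ge2^{-5\beta K'}-\eta.$$
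Therefore
$$1-\operatorname{val}(\mathcal Q)\ge\tfrac12\big(2^{-10\beta K\theta}-\epsilon/L\big).$$
By Lemma 6, the right side is at most $4\epsilon/L$ unless NP = RP. For $\epsilon\le1/81$, this gives
$$K\ge\frac{\log_2(L/(9\epsilon))}{10\beta\theta}\ge\frac{\log_2(L/\epsilon)}{20\beta\theta}.\tag{4}$$

The same argument applies to the graph system alone, with every member of the list counted as a candidate. It gives (4) with $\theta=1$ for all $r\ge4$, which handles any bounded range of $r$ once $c$ is small enough. For larger $r$, part (a) follows from (2) with $t=\lfloor(r-4)/3\rfloor$. Part (b) follows from Lemma 10 with $k=\lfloor(r-4)/4\rfloor$. In both cases, $\epsilon\le c/r$ supplies the required accuracy. ■

## 6. Conclusions and Future Work

Unless NP = RP, for each fixed $r\ge4$ and small $\epsilon$, the number of unconditional operators per action that polynomial-time safe learning needs is $\Theta_r(\log(L/\epsilon))$. Three questions remain. Without the Rich 2-to-1 Games Conjecture, we leave a gap between $2^{\Omega(r)}$ and $2^{O(r^2)}$ in the coefficient. For $r=3$, we have shown only that one operator is insufficient. Finally, we do not know how much smaller an efficiently learned model can be if it may use conditional effects.

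## Appendix A. Products of Low-Influence Functions

Let $\Omega$ be a finite set with the uniform measure. For $f:\Omega^q\to[0,1]$ with Efron–Stein components $f_S$, define
$$\operatorname{Inf}^{\le D}_i(f)=\sum_{S\ni i,\ |S|\le D}\|f_S\|_2^2.$$
These influences are convex in $f$ and sum to at most $D$. Call $f$ *$(D,\tau)$-regular* if they are all at most $\tau$.

A distribution $\nu$ on $\Omega^k$ is *connected* if, for each $j$, its support forms a connected bipartite graph between the values of coordinate $j$ and the joint values of the other coordinates.

**Lemma 12** *Let $\nu$ be connected, with uniform marginals. Suppose that $Y\sim\nu$ satisfies*
$$\operatorname{Var}\Big(\sum_jh_j(Y_j)\Big)\le\Lambda\sum_j\operatorname{Var}h_j(Y_j)\quad\text{for all }h_1,\dots,h_k.\tag{5}$$
*For every $\eta>0$ there are $D$ and $\tau>0$, independent of $q$, such that all $(D,\tau)$-regular functions $f_j:\Omega^q\to[0,1]$ satisfy*
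$$\mathbb E_{X\sim\nu^{\otimes q}}\prod_jf_j(X_j)\le\prod_j(\mathbb Ef_j)^{1/\Lambda}+\eta.$$
*If instead (5) holds with the inequality reversed and $\Lambda>0$, then the expectation is at least $\prod_j(\mathbb Ef_j)^{1/\Lambda}-\eta$.*

**Proof** We combine two known results. Evaluate an orthonormal basis of the mean-zero functions on $\Omega$ at every coordinate of each $X_j$. Let $G_1,\dots,G_k$ be jointly Gaussian centered vectors with the same covariances as these evaluations.

For connected $\nu$ and sufficiently regular $f_j$, the invariance principle gives $[0,1]$-valued functions $\tilde f_j$ such that $\mathbb E\tilde f_j(G_j)$ and $\mathbb E\prod_j\tilde f_j(G_j)$ are arbitrarily close to $\mathbb Ef_j$ and $\mathbb E\prod_jf_j(X_j)$, respectively (Mossel, 2010, Sections 4 and 6).

Each $G_j$ is a standard Gaussian vector, and (5) says that the joint covariance is at most $\Lambda I$. Under this condition, Chen et al. (2015, Theorem 1) prove that
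$$\mathbb E\prod_j\tilde f_j(G_j)\le\prod_j\big(\mathbb E\tilde f_j(G_j)^\Lambda\big)^{1/\Lambda}.$$
They prove the reverse inequality when the covariance is at least $\Lambda I$. In the first case $\Lambda\ge1$, so $\tilde f_j^\Lambda\le\tilde f_j$. In the second case $\Lambda\le1$, so $\tilde f_j^\Lambda\ge\tilde f_j$. ■

## Appendix B. Graphs in Which Large Sets Span Many Edges

A *2-to-1 game* is a bipartite multigraph with a 2-to-1 map $\pi_e:[2q]\to[q]$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

**Theorem** (OpenAI, 2026) *For every rational $\zeta\in(0,1)$ there is a $q$ for which it is NP-hard to distinguish satisfiable 2-to-1 games from those in which no labeling satisfies more than a $\zeta$ fraction of the edges.*

**Proof of Lemma 9** We use the symmetric Markov chain on $[4]^2$ of Dinur et al. (2009). With distinct letters denoting distinct colors, its transition probabilities are
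$$(a,a)\leftrightarrow(b,b):\tfrac1{12},\qquad(a,a)\leftrightarrow(b,c):\tfrac18,\qquad(a,b)\leftrightarrow(c,d):\tfrac38.$$
Adjacent pairs share no color. The chain is irreducible and contains a triangle, so its nontrivial eigenvalues have absolute value at most some $\rho<1$. Let $\nu$ be the law of one transition from a uniform start. Then $\nu$ is connected and satisfies the reverse of (5) with $\Lambda=1-\rho$. Put $\beta=2/(1-\rho)$.

The graph has a vertex $(u,y)$ for each left vertex $u$ of the game and each $y\in[4]^{2q}$. To draw an edge, choose a right vertex $v$ with probability proportional to its degree, and two independent incident edges $e=(u,v)$ and $e'=(u',v)$. For each $i\in[q]$ independently, draw $(y_{\pi_e^{-1}(i)},y'_{\pi_{e'}^{-1}(i)})$ from $\nu$. Join $(u,y)$ to $(u',y')$.

Given a satisfying labeling, color $(u,y)$ by the entry of $y$ at the label of $u$. This is a proper 4-coloring.

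Now suppose that no labeling satisfies more than a $\zeta$ fraction of the edges, and fix a vertex set $I$. Let $f_u(y)$ indicate whether $(u,y)\in I$. For $e=(u,v)$, let $f_e$ be $f_u$ viewed as a function on $([4]^2)^q$, with coordinates grouped by $\pi_e$. Put $F_v=\mathbb E_{e\ni v}f_e$. Then $\mathbb E_v\mathbb EF_v=\mu(I)$, and the edge weight inside $I$ is $\mathbb E_v\,\mathbb E_{\nu^{\otimes q}}[F_v(X_1)F_v(X_2)]$.

Take $D$ and $\tau$ from Lemma 12 with error $\eta/2$. Let $p$ be the probability that $F_v$ is not $(D,\tau)$-regular. Label each such $v$ by a coordinate $i$ whose influence exceeds $\tau$. By convexity, at least a $\tau/2$ fraction of its edges have $\operatorname{Inf}_i^{\le D}(f_e)\ge\tau/2$. For each of these edges, some $a\in\pi_e^{-1}(i)$ has $\operatorname{Inf}_a^{\le2D}(f_u)\ge\tau/4$.

Each $u$ has at most $8D/\tau$ coordinates with influence this large. Label $u$ by one of them at random. In expectation, this satisfies at least a $p\tau^2/(16D)$ fraction of the edges. So $p\le\eta/2$ if $\zeta$ is small enough.

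By Lemma 12 and Jensen's inequality, the edge weight inside $I$ is at least
$$\mathbb E_v\big[(\mathbb EF_v)^\beta\big]-\eta/2-p\ \ge\ \mu(I)^\beta-\eta.\qquad■$$

## Appendix C. The Quadratic Exponent

The *Rich 2-to-1 Games Conjecture* (Braverman et al., 2021a), in its perfect-completeness form, asserts that the theorem in Appendix B holds even under the following restriction. At each left vertex, a random incident edge induces a uniformly random partition of $[2q]$ into pairs.

We use the following case of the conversion from dictatorship tests to hardness.

**Theorem** (Braverman et al., 2021b, Theorem 6.7 and Remark 6.28) *Let $\{\nu_B\}_{B\in\mathcal B}$ be a finite family of connected distributions on $\Omega^k$, with rational probabilities and uniform marginals. Let $R_B=\operatorname{supp}\nu_B$. Suppose that for every $\eta>0$ there are $D$ and $\tau>0$ such that*
$$\mathbb E_{B\in\mathcal B}\sum_{z\in R_B}\mathbb E_{X\sim\nu_B^{\otimes q}}\prod_{j=1}^kf_{z_j}(X_j)\le\sigma+\eta\tag{6}$$
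*whenever $\{f_\omega\}_{\omega\in\Omega}$ are $(D,\tau)$-regular functions $\Omega^q\to[0,1]$ that sum to one. Then, under the conjecture, for every $\eta>0$ it is NP-hard to distinguish satisfiable weighted constraint instances over the relations $R_B$ from instances in which every assignment satisfies weight at most $\sigma+\eta$.*

We need relations whose satisfying assignments all yield the same distribution of outcomes. Ours require $k$ columns to form a prescribed random matrix, up to the order and signs of its rows. The matrix carries about $k^2$ bits, while this freedom accounts for only $O(k\log k)$ bits. To obtain connectedness, we pair each row with one that differs from it in a single entry. This adapts a device of Bhangale et al. (2017).

**Proof of Lemma 10** Let $\mathcal B$ be the set of matrices $B\in\{\pm1\}^{k\times k}$ of operator norm at most $C_0\sqrt k$. For a suitable absolute constant $C_0$, we have $|\mathcal B|\ge2^{k^2-1}$ (Vershynin, 2018, Theorem 4.4.5). Form the $2k\times k$ matrix $M_B$ by placing $B$ above a copy of $B$ whose diagonal is negated. Then $\|M_B\|^2\le\Lambda k$ for an absolute constant $\Lambda\ge1$. Every column of $M_B$ lies in
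$$\Omega=\Big\{\omega\in\{\pm1\}^{2k}:\prod_i\omega_i=-1\Big\}.$$
Let $\Gamma$ be the group of $2k\times2k$ signed permutation matrices with an even number of minus signs. Let $\nu_B$ be the law of the columns $(Y_1,\dots,Y_k)$ of $gM_B$, for uniform $g\in\Gamma$. Each column is uniform on $\Omega$.

*Connectedness.* Exchanging rows $j$ and $k+j$ of $M_B$ negates two entries of column $j$ and fixes all other columns. By choosing $g$, we can give column $j$ any value in $\Omega$ and place these two entries at any two positions. Negating two entries at a time connects $\Omega$, so $\nu_B$ is connected.

*Variance.* Let $\chi_Z(\omega)=\prod_{i\in Z}\omega_i$. The nonconstant characters form an orthonormal basis of the mean-zero functions on $\Omega$, if we keep one set $Z$ from each complementary pair. We choose it with $1\le|Z|\le k$. The random signs of $g$ make $\chi_Z(Y_j)$ and $\chi_{Z'}(Y_{j'})$ uncorrelated for $Z\ne Z'$. So it suffices to verify (5) for $h_j=a_j\chi_Z$.

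Up to a sign common to all $j$, the value $\chi_Z(Y_j)$ is the product of the entries of column $j$ of $M_B$ in $|Z|$ distinct random rows. Condition on all these rows but the last, and absorb their entries into $a$. This gives a vector $a'$ with $\|a'\|=\|a\|$. The last row is uniform among at least $k$ rows, so the conditional second moment of $\sum_ja_j\chi_Z(Y_j)$ is at most
$$\|M_Ba'\|^2/k\le\Lambda\|a\|^2.$$
Thus (5) holds.

*Soundness.* Let $\{f_\omega\}$ be sufficiently regular, and define a probability measure on $\Omega$ by $\psi(\omega)=\mathbb Ef_\omega$. By Lemma 12 and Jensen's inequality, the left side of (6) is at most an arbitrarily small error plus
$$\sum_{g\in\Gamma}\mathbb E_B\big[\psi^{\otimes k}(gM_B)^{1/\Lambda}\big]\le\sum_{g\in\Gamma}\big(\mathbb E_B\,\psi^{\otimes k}(gM_B)\big)^{1/\Lambda}\le|\Gamma|\,|\mathcal B|^{-1/\Lambda}=:\sigma.$$
The last inequality holds because $B\mapsto gM_B$ is injective. Since $|\Gamma|\le2^{2k}(2k)!$, we have $\sigma\le2^{-k^2/\Lambda+O(k\log k)}$. Under the conjecture, it is therefore NP-hard to distinguish satisfiable instances from instances of optimum at most $2\sigma$.

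*From constraints to outcomes.* Identify $\{\pm1\}$ with $\{0,1\}$, and take one fluent for each variable. Replace each constraint $R_B(v_1,\dots,v_k)$ by a test of the same weight on $(v_1,\dots,v_k)$. Its distribution is that of a uniform row of $M_B$ multiplied by a uniform sign.

Let $\phi$ be a satisfying assignment, and consider the $4k$ outcomes $\pm(\phi(v)_i)_v$ for $i\in[2k]$. On any constraint, their restrictions are the rows of some $gM_B$ and the negations of those rows. This multiset does not depend on $g$. So the uniform distribution on these outcomes realizes the system.

Conversely, suppose $Q$ $1/(8k)$-fits tests of weight $\theta$. On each fitted test, every row of $M_B$ has $Q$-probability at least $1/(4k)-1/(8k)=1/(8k)$. Draw $x^1,\dots,x^{2k}$ independently from $Q$. Assign to each variable $v$ the column $(x^1_v,\dots,x^{2k}_v)$ if it lies in $\Omega$, and an arbitrary value otherwise.

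With probability at least $(8k)^{-2k}$, the variables of a fitted constraint receive exactly the columns of $M_B$, and the constraint is then satisfied. In the NO case, it follows that
$$\theta\le2\sigma(8k)^{2k}\le2^{-k^2/\Lambda+O(k\log k)}.$$
This is at most $2^{-k^2/(2\Lambda)}$ for all sufficiently large $k$. ■
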